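# The price of polynomial time in conditional expected shortfall minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice of a portfolio that minimizes the conditional expected shortfall (CES) at a fixed level and at a fixed interior value of a $d$-dimensional covariate. The data are i.i.d., returns are bounded, and the number of assets is polynomial in the sample size $n$. The Rockafellar–Uryasev objective of each portfolio has smoothness $\beta>2$ in the covariate.

Suppose first that the loss is a maximum of polynomially many linear losses, and that position limits are allowed. Up to logarithms, the minimax excess CES is $n^{-\beta/(2\beta+d)}$, and a linear program with weights of weighted Nadaraya–Watson type attains $n^{-2/(4+d)}$. Under the planted clique conjecture, no polynomial time procedure improves the latter exponent once the problem size may be a sufficiently large power of $n$.

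For ordinary linear portfolios, we give a polynomial time double kernel procedure that exploits $\beta/2$ derivatives. Under the bipartite planted clique conjecture, the minimax exponent is unattainable in polynomial time for every $\beta>2$, and for $\beta\ge4$ at most $\beta/2+(d+4)/6$ derivatives can be exploited. This gap disappears if the conditional distribution function of each portfolio has smoothness $\beta$.

**Keywords:** computational lower bound; conditional expected shortfall; planted clique; portfolio choice; weighted Nadaraya–Watson estimation.

**JEL classification numbers:** C14, C61, G11.

## 1 Introduction

This paper asks how accurately a computationally feasible method can find the portfolio with the smallest conditional expected shortfall (CES). The expected shortfall is coherent (Acerbi and Tasche, 2002), and hence convex in the portfolio. Its sample version can be minimized by linear programming (Rockafellar and Uryasev, 2002). This is one of the main practical reasons to prefer it to the value-at-risk.

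Several nonparametric estimators are available for the CES of a given portfolio. Scaillet (2005) and Cai and Wang (2008) smooth in both the covariate and the response. Kato (2009) smooths only in the covariate, using the weighted Nadaraya–Watson (WNW) weights of Hall et al. (1999), and finds little benefit in the second smoothing. Olma (2021) studies a two-stage local linear estimator.

The WNW weights are well suited to portfolio choice, since they remove the linear bias while remaining nonnegative. The estimated CES is therefore still convex. However, nonnegative weights cannot remove the quadratic bias. Higher order weights can, but they make the optimization problem nonconvex.

The same conflict appears in stochastic optimization with covariates. Bertsimas and Kallus (2020) proved consistency of locally weighted decisions. Srivastava et al. (2021) obtained bounds of order $n^{-2/(4+d)}$ for Nadaraya–Watson weights. The closest work is Hong et al. (2026), who call the conflict the convexity–efficiency dilemma. For strongly convex objectives, they show that a class of procedures with nonnegative covariate-based weights cannot improve on the second order rate. Such a result concerns one family of procedures, and leaves open whether a different efficient algorithm avoids the dilemma. The oracle lower bounds for approximately convex functions (Singer and Vondrák, 2015; Risteski and Li, 2016) do not settle this either, because an investor sees the entire matrix of returns.

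We show that the dilemma applies to all polynomial time algorithms, assuming planted clique conjectures. We work with i.i.d. bounded returns on polynomially many assets, a fixed level and a fixed design point. The objective of Rockafellar and Uryasev is assumed to have smoothness $\beta>2$ in the covariate.

Our first result concerns maxima of polynomially many linear losses, with position limits. The minimax rate is the rate of Stone (1980) for smoothness $\beta$, up to logarithms. Nevertheless, when the problem size may be a sufficiently large power of $n$, the best exponent attainable in polynomial time is exactly that of the WNW linear program.

Our second result concerns linear portfolios. Here smoothing in the response direction has a computational use: it gives an efficient procedure whose exponent exceeds $2/(4+d)$ when $\beta>4$. A gap to the minimax exponent remains for every $\beta>2$. For $\beta\ge4$, polynomial time costs half of the derivatives, up to an additive term depending only on $d$. We do not determine the exact exponent in this case. We also show that the gap closes when the distribution function of each portfolio is smooth in the covariate.

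The lower bounds are reductions in the tradition of Berthet and Rigollet (2013). We borrow the conversion of signs to Gaussian variables from Ma and Wu (2015) and Brennan et al. (2018), and the use of a linear contraction followed by additional noise from Brennan and Bresler (2020). Cancelling a mean by rare large shifts is familiar from robust sparse mean estimation (Diakonikolas et al., 2017; Brennan and Bresler, 2020). Feldman (2016) used maxima of random linear forms to show that empirical risk minimization can fail. The new ingredient is the construction of conditional laws that conceal a good portfolio although the risk of every portfolio is smooth.

Section 2 defines the problem and the weighted procedures. Section 3 gives the minimax rate and the optimality of the WNW program in polynomial time. Section 4 treats linear portfolios and the double kernel procedure. All proofs are in the Appendix.

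## 2 Preliminaries

### 2.1 Definition of the problem

There are $D$ assets, and the set of portfolios is
$$W=\Big\{w\in\mathbb R^D:\ 0\le w_j\le u,\ \sum_jw_j=1\Big\}.$$
The position limit $u\in[1/D,1]$ is known, and $u=1$ means that there is no limit. For a set $S$ of assets, write $w(S)=\sum_{j\in S}w_j$.

An observation consists of a covariate $X\in[-1,1]^d$ and vectors $R^1,\dots,R^L\in\mathbb R^D$ of negative returns. The loss of a portfolio is
$$Y(w)=\max_{1\le l\le L}w'R^l .$$
The case $L=1$ is the usual linear portfolio. Larger $L$ covers the worst of several stress scenarios, the worst loss over the monitoring dates of a holding period (cf. Farkas et al., 2021), and the maximum drawdown (cf. Goldberg and Mahmoud, 2017).

Fix $p\in(0,1)$. By Rockafellar and Uryasev (2002), the CES at level $p$ is
$$m_p(w|x)=\min_cM(w,c|x),\qquad M(w,c|x)=c+p^{-1}\mathrm E[\{Y(w)-c\}_+|X=x].$$
We also use the dual representation
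$$m_p(w|x)=\max\{\mathrm E[\xi Y(w)|X=x]:\ 0\le\xi\le p^{-1},\ \mathrm E[\xi|X=x]=1\}.\tag{1}$$
The design point is the origin, and the excess CES of $w$ is
$$\mathcal E(w)=m_p(w|0)-\min_{v\in W}m_p(v|0).$$

### 2.2 Weighted procedures

Let $(X_t,Y_t(\cdot))$, $t=1,\dots,n$, be the observed covariates and loss functions. We call $\lambda=(\lambda_1,\dots,\lambda_n)$ *weights of order $s$* with bandwidth $h$ if they depend only on the covariates, vanish unless $X_t\in[-h,h]^d$, and satisfy
$$\sum_t\lambda_tP(X_t)=P(0)\quad\text{for every polynomial }P\text{ of degree less than }s.$$
The associated portfolio $\widehat w$ solves
$$\min_{w\in W,\ |c|\le1}\ c+p^{-1}\sum_t\lambda_t\{Y_t(w)-c\}_+ .\tag{2}$$

We say that weights are *of WNW type* if they are nonnegative, have order 2, and satisfy $\|\lambda\|_2^2\le C/(nh^d)$. For such weights, (2) is a linear program. The normalized empirical likelihood weights in Kato (2009) have the first two properties, and under his conditions they have the third in probability. Lemma 1 below constructs weights of WNW type without any smoothness of the design density.

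## 3 Sampling properties and computational limits

Fix $\beta>2$, $A>0$, $\nu\ge1$ and $g_0\in(0,2^{-d}]$. Let $\mathcal H(\beta,A)$ be the class of functions on $[-1,1]^d$ whose partial derivatives of orders $1,\dots,\lceil\beta\rceil-1$ are bounded by $A$, and whose partial derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $A$. We use the following conditions.

**(A1)** The observations are i.i.d., and $X$ has a density bounded below by $g_0$ on $[-1,1]^d$.

**(A2)** All entries of $R^1,\dots,R^L$ lie in $[-1,1]$. Moreover, $2\le D\le n^\nu$ and $L\le n^\nu$.

**(A3)** For every $w\in W$ and $c\in\mathbb R$, the map $x\mapsto M(w,c|x)$ belongs to $\mathcal H(\beta,A)$.

Condition (A3) requires the objective to be smooth in the covariate at each fixed decision. For $d=1$, the second derivative of this map, with $c$ equal to the conditional quantile, is the bias coefficient in Theorem 1 of Kato (2009). Our upper bounds are proved for independent data only. The lower bounds apply to any class of $\alpha$-mixing processes that contains the models above.

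A *procedure* receives $u$ and the data, and returns a point $\widehat w\in W$. It may be randomized. We say that it has *exponent* $\rho$ if
$$\sup\mathrm E[\mathcal E(\widehat w)]=O(n^{-\rho+\delta})\quad\text{for every }\delta>0,$$
where the supremum is over all $D,L,u$ and all distributions satisfying the stated conditions. Put
$$\rho(s)=\frac{s}{2s+d}.$$
Constants denoted by $C$ may depend on the fixed parameters, but not on $n,D,L,u$.

**Theorem 1.** *Assume (A1)–(A3).*

*(a) For weights of order $s\in\{2,\beta\}$, every solution of (2) satisfies*
$$\mathrm E[\mathcal E(\widehat w)|X_1,\dots,X_n]\le C\{\|\lambda\|_1h^s+\|\lambda\|_2\log^2n\}.$$

*(b) Some procedure has worst case excess CES $O(n^{-\rho(\beta)}\log^2n)$. A linear program with weights of WNW type has worst case excess CES $O(n^{-\rho(2)}\log^2n)$.*

*(c) Every procedure has worst case excess CES at least $C^{-1}n^{-\rho(\beta)}$, even when $L=1$ and $D=2$.*

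Theorem 1 follows from standard arguments and serves as a benchmark. Statistically, the numbers of assets and scenarios cost only logarithmic factors.

We now restrict attention to procedures that run in time polynomial in $n$. Real numbers are supplied with polynomially many digits, and the fixed parameters are taken to be efficiently computable. We suppress the routine rounding in our reductions; see Ma and Wu (2015). We use two hardness conjectures. In both, a test may be randomized, and it *succeeds* if its two error probabilities tend to zero.

**(PC)** For every $\gamma\in(0,1/2)$, no polynomial time test succeeds in distinguishing the random graph $G(N,1/2)$ from the same graph with a clique planted on $\lfloor N^{1/2-\gamma}\rfloor$ uniformly chosen vertices.

**(BPC)** Let $N,D,k_1,k_2$ grow as fixed positive powers of $n$, with $k_1\le N^{1/2-\gamma}$ and $k_2\le D^{1/2-\gamma}$ for some $\gamma>0$. No polynomial time test succeeds in distinguishing an $N\times D$ matrix of independent uniform signs from the same matrix with a uniformly chosen $k_1\times k_2$ submatrix set to $+1$.

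The first is the usual planted clique conjecture; see Jerrum (1992) and Alon et al. (1998) for the problem. The second is its rectangular bipartite form, as used by Brennan and Bresler (2020). It is needed only in Section 4. Our first main result is the following.

**Theorem 2.** *Assume (PC), and let $\beta>2$, $d\ge1$, $p\in(0,1)$ and $\nu\ge2\lceil\beta\rceil$. Under (A1)–(A3), no polynomial time procedure has an exponent larger than $\rho(2)=2/(4+d)$. Hence the WNW linear program has the best exponent attainable in polynomial time.*

For a scalar covariate, the minimax exponent tends to $1/2$ as $\beta\to\infty$, while the polynomial time exponent stays at $2/5$. The theorem places no restriction on the form of the procedure. In particular, it covers negative weights, convex relaxations and fitted generative models.

In the proof, the CES is nearly an affine function of $(|x|^2-\varepsilon)w(S)$, where $S$ is an unknown set of assets. A positive multiple of $w(S)$ can be generated by the worst of many random scenarios, a few of which hit every asset in $S$. Identifying those scenarios is a planted clique problem. A negative multiple is needed only where $|x|^2<\varepsilon$. This region contains about $n\varepsilon^{d/2}$ observations, which reveal little when $n\varepsilon^{d/2}\varepsilon^2$ is small.

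## 4 Linear portfolios and the double kernel procedure

In this section $L=1$, and we write $R=R^1$. Let $U$ have a symmetric $C^\infty$ density supported in $[-1,1]$, and put
$$\phi_t(y)=\mathrm E(y+tU)_+ .$$
Replacing the positive part by $\phi_{h_0}$ amounts to smoothing in the response direction with bandwidth $h_0$, as in Scaillet (2005) and Cai and Wang (2008).

Lemma 1 forms $n_h\asymp nh^d$ disjoint groups of observations. Each group has bounded size and carries bounded weights $\lambda_{il}$ of order $\beta$. Let $R_{il}$ be the returns in group $i$. For $z=(w,c)\in W\times[-1,1]$, define
$$\widehat M_i(z)=c+p^{-1}\sum_l\lambda_{il}\phi_{h_0}(w'R_{il}-c).$$
We pass through the groups once, using dual averaging (Nesterov, 2009):
$$z_i=\arg\min_z\Big\{\Big(\frac{\log D}{n_h}\Big)^{1/2}\sum_{j<i}\nabla\widehat M_j(z_j)'z+\sum_{k=1}^Dw_k\log w_k+\frac{c^2}2\Big\}.\tag{3}$$
The *double kernel procedure* returns the average of the portfolio components of $z_1,\dots,z_{n_h}$. Each step is an exponential reweighting with a cap at $u$, so the procedure runs in polynomial time.

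We also consider a stronger smoothness condition. It is a higher order version, for all portfolios and thresholds, of the first part of condition (A7) in Kato (2009).

**(A4)** For every $w\in W$ and $c\in\mathbb R$, the map $x\mapsto\mathrm P(w'R\le c|X=x)$ belongs to $\mathcal H(\beta,A)$.

**Theorem 3.** *Let $L=1$, and take $h_0$ to be a power of two.*

*(a) Under (A1)–(A3), the double kernel procedure with $h=n^{-1/(\beta+d)}$ and $h_0\asymp h^{\beta/2}$ has exponent $\rho(\beta/2)$.*

*(b) Under (A1)–(A4), the double kernel procedure with $h=n^{-1/(2\beta+d)}$ and $h_0\asymp h^\beta$ has the minimax exponent $\rho(\beta)$.*

Neither part assumes a conditional density, or any smoothness in $x$ of the gradient of $M$. The second smoothing allows us to deduce a bound on the bias of the gradient from a bound on the bias of the values. Our second main result shows that (A4) cannot be dropped from part (b).

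**Theorem 4.** *Assume (BPC), and let $\beta>2$, $d\ge1$, $p\in(0,1)$ and $\nu\ge3$. Put*
$$\bar s=\frac{\beta(2\beta_*+d)}{2\beta_*+d+2(\beta-2)},\qquad\beta_*=\max(\beta,4).$$
*Under (A1)–(A3) with $L=1$ and $u=1$, no polynomial time procedure has an exponent larger than $\rho(\bar s)$.*

We draw two conclusions.

[1] *Existence of a gap.* We have $\bar s<\beta$ for every $\beta>2$. Thus, even for linear portfolios without position limits, polynomial time loses a power of $n$ as soon as the smoothness exceeds the order of the WNW weights.

[2] *Size of the gap.* For $\beta\ge4$,
$$\bar s-\frac\beta2=\frac{\beta(d+4)}{2(4\beta+d-4)}\le\frac{d+4}6 .$$
Hence the factor $1/2$ in Theorem 3(a) cannot be replaced by a larger constant valid for all $\beta$. The best polynomial time exponent lies between $\rho(\max\{2,\beta/2\})$ and $\rho(\bar s)$. Its exact value remains open.

In the proof of Theorem 4, the assets in an unknown set provide a small hedge against a common factor. Away from the design point, rare joint jumps cancel their correlation with that factor. The total intensity of the jumps varies smoothly with $x$. Only the association between their signs and the factor changes rapidly. Since the factor is much smaller than a jump, this association has little effect on $M$.

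## A Appendix

Throughout, $|x|$ is the Euclidean norm and $\partial^i$ is any partial derivative of order $i$ in $x$. We fix a $C^\infty$ function $\chi:\mathbb R^d\to[0,1]$ with $\chi(x)=1$ for $|x|\le1$ and $\chi(x)=0$ for $|x|\ge2$. The letter $\kappa$ denotes a sufficiently small positive constant.

We use the following criterion. For $0<t\le1$,
$$|\partial^if|\le Kt^{\beta-i}\quad(1\le i\le\lceil\beta\rceil)\qquad\Longrightarrow\qquad f\in\mathcal H(\beta,CK).\tag{4}$$
To check the Hölder condition, use $i=\lceil\beta\rceil$ for points at distance at most $t$, and $i=\lceil\beta\rceil-1$ otherwise.

### A.1 Proof of Theorem 1

We first construct the weights.

**Lemma 1.** *Assume (A1). Let $s\in\{2,\beta\}$, $h\le1$ and $nh^d\to\infty$. With probability at least $1-Ce^{-nh^d/C}$, one can form in polynomial time $n_h\asymp nh^d$ disjoint groups of observations, using only the covariates, such that each group has bounded size and carries weights of order $s$ bounded by $C$. For $s=2$, these weights are nonnegative.*

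*Proof.* Choose points in $(-1,1)^d$ at which interpolation by polynomials of degree less than $s$ is uniquely solvable. For $s=2$, take the vertices of a simplex with the origin in its interior. The Lagrange weights for evaluation at the origin are continuous in the points. Hence there are small disjoint cubes $Q_l$ around the points on which these weights stay bounded, and stay positive when $s=2$.

By (A1) and the Chernoff bound, with the stated probability each $hQ_l$ contains at least $n_h=\lfloor\kappa nh^d\rfloor$ covariates. Let group $i$ consist of the $i$th observation in each $hQ_l$. Rescaling by $h$ does not change the Lagrange weights. $\square$

If this event fails, our procedures return the equally weighted portfolio. The effect on all bounds is negligible.

*Proof of Theorem 1.* (a) Let $\widehat M$ be the objective in (2). Since $|Y(w)|\le1$, the minimum defining $m_p$ is attained in $[-1,1]$. Therefore
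$$\mathcal E(\widehat w)\le2\sup_{w\in W,|c|\le1}|\widehat M(w,c)-M(w,c|0)|.$$
Condition on the covariates. By (A3) and Taylor's formula, the mean of $\widehat M(w,c)$ differs from $M(w,c|0)$ by at most $C\|\lambda\|_1h^s$.

For the centered part, symmetrize and condition on the returns. We use Maurey's sampling argument (see Zhang, 2002). Given $w$, draw $k$ assets independently from $w$, and let $\bar w$ be their empirical distribution. If $k>2\eta^{-2}\log(2nL)$, Hoeffding's inequality shows that $\max_{t,l}|(\bar w-w)'R_t^l|\le\eta$ with positive probability. There are at most $D^k$ possible values of $\bar w$.

Discretize $c$ as well. The set of vectors $(\{Y_t(w)-c\}_+)_{t\le n}$ then has metric entropy at most $C\eta^{-2}\log^2n$ in the maximum norm, for $0<\eta\le2$. Dudley's bound, truncated at $\eta=1/n$, bounds the expected supremum of the centered part by
$$C\|\lambda\|_1/n+C\|\lambda\|_2\log n\int_{1/n}^2\eta^{-1}d\eta\le C\|\lambda\|_2\log^2n .$$

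(b) Average the weights of Lemma 1 over the groups. Then $\|\lambda\|_1\le C$ and $\|\lambda\|_2^2\le C/(nh^d)$. Apply (a) with $h=n^{-1/(2s+d)}$.

(c) Let $X$ be uniform, $u=1$ and $h=n^{-1/(2\beta+d)}$. Given $X=x$, let $R=(0,0)$ with probability $1-p$. Otherwise let $R=(1/2,Z)$, where $Z$ is Bernoulli with mean $1/2\pm\kappa h^\beta\chi(x/h)$. By (4), both models satisfy (A3) and (A4).

We have $m_p(w|0)=1/2\pm\kappa h^\beta w_2$, so the two excess risks of any $w$ sum to $\kappa h^\beta$. The Kullback–Leibler divergence between the two sample laws is at most $C\kappa^2nh^{2\beta+d}=C\kappa^2$. Le Cam's two-point bound gives the result. $\square$

### A.2 Proof of Theorem 2

Suppose that a polynomial time procedure has worst case excess CES $O(n^{-2/(4+d)-\delta})$ for some rational $\delta\in(0,1/5]$. Put $\nu_0=2\lceil\beta\rceil$ and $\gamma=\delta/(4\nu_0)$. For a graph on $N$ vertices, define
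$$n=\lfloor N^{1/\nu_0}\rfloor,\qquad\pi=\frac{\lfloor N^{1/2-\gamma}\rfloor}N,\qquad D=\Big\lfloor\frac N{\log N}\Big\rfloor,\qquad u=\frac2{\pi D},$$
$$L=\lceil\pi^{-1}\log^2N\rceil,\qquad\ell=\lceil n^{-4/(4+d)-\delta}\pi^{-2}\log^2N\rceil,\qquad\varepsilon=\frac{\pi\sqrt\ell}{\log N}.$$
Then $\varepsilon\asymp n^{-2/(4+d)-\delta/2}$, $\varepsilon\ge n^{-1/2}$, and $D,L\le n^{\nu_0}$ for large $N$.

Fix $S\subset\{1,\dots,D\}$ with $|S|\ge1/u$. A *row* is a random sign vector with the following law. With probability $\pi$ it is *planted*: it equals $+1$ on $S$ and has independent uniform signs elsewhere. Otherwise all its signs are independent and uniform.

One observation is built from the following independent variables:

- a uniform covariate $X$;
- a Bernoulli variable $B$ with mean $p$;
- a variable $Z$ with a fixed $C^\infty$ density supported in $[0,1/4]$;
- rows $r^1,\dots,r^L$;
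- a vector $\bar r$, obtained by summing $\ell$ further rows, dividing by $\sqrt\ell\log N$, and truncating each entry to $[-1,1]$.

Put $\chi_\varepsilon(x)=\chi(x/\sqrt\varepsilon)$ and $a(x)=|x|^2-\varepsilon\{1-\chi_\varepsilon(x)\}$, so that $0\le a\le d$. Define
$$R_j^l=Z+B\big[\tfrac12+\kappa\{a(X)r_j^l-\chi_\varepsilon(X)\bar r_j\}\big],\qquad\kappa(1+d)\le\tfrac14.\tag{5}$$

**Lemma 2.** *For small $\kappa$ and large $N$, model (5) satisfies (A1)–(A3), and*
$$\mathcal E(w)\ge\kappa\varepsilon\{1-w(S)\}-o(\varepsilon)$$
*uniformly in $w\in W$ and $S$.*

*Proof.* Conditions (A1) and (A2) are clear. Fix $w\in W$ and put
$$e_1=w'\bar r-\varepsilon w(S),\qquad e_2=\max_lw'r^l-w(S),\qquad e=|e_1|+|e_2|.$$
These variables are independent of $X$, and $e\le4$. Note also that $\|w\|_2^2\le u$.

Before truncation, $w'\bar r$ has mean $\varepsilon w(S)$ and variance at most $\pi+u$. By Hoeffding's inequality, truncation changes it by at most $2\sqrt\ell\exp(-\log^2N/8)$ in mean absolute value.

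Given which rows are planted, $w'r^l-w(S)I(r^l\text{ is planted})$ is centered and sub-Gaussian with variance proxy $u$. Thus
$$\mathrm E|e_2|\le\{2u\log(2L)\}^{1/2}+(1-\pi)^L.$$
Since $\gamma\le1/120$, we obtain $\mathrm E[e]\le N^{-1/5}$ for large $N$.

Because $a\ge0$, given $X=x$ we have $Y(w)=Z+B\{1/2+\kappa V(x)\}$, where
$$V(x)=(|x|^2-\varepsilon)w(S)-\chi_\varepsilon(x)e_1+a(x)e_2 .$$
Let $\Psi(y)=\mathrm E(Z+y)_+$. Every derivative of $\Psi$ of positive order is bounded, and
$$M(w,c|x)=c+p^{-1}(1-p)\Psi(-c)+\mathrm E\,\Psi\{\tfrac12+\kappa V(x)-c\}.$$
We have $|\partial^iV|\le C(1+\varepsilon^{-i/2}e)$. Since $e$ is bounded, the chain rule gives
$$|\partial^iM(w,c|x)|\le C\kappa(1+\varepsilon^{-i/2}\mathrm E[e])\le C\kappa,\qquad1\le i\le\lceil\beta\rceil.$$
The last step uses $\varepsilon^{-\lceil\beta\rceil/2}\le n^{\lceil\beta\rceil/4}\le N^{1/5}$. Now (4) with $t=1$ gives (A3).

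The loss is at least $1/4$ when $B=1$, and at most $1/4$ when $B=0$. Hence
$$m_p(w|0)=\mathrm E[Z]+\tfrac12-\kappa\varepsilon w(S)-\kappa\mathrm E[e_1].$$
The uniform portfolio on $S$ belongs to $W$, and $N^{-1/5}=o(\varepsilon)$. This proves the bound on $\mathcal E(w)$. $\square$

*Proof of Theorem 2.* Code the edges of the graph by $+1$ and the non-edges by $-1$. Use the first $D$ vertices as assets, and let $\Gamma$ be their adjacency matrix with zero diagonal. Each of the next $D$ vertices supplies a row, namely its adjacencies to the assets.

Generate $n$ observations by (5), using each row at most once. The vector $\bar r$ is needed only when $|X_t|<2\sqrt\varepsilon$. The expected number of rows required is therefore at most
$$nL+Cn\varepsilon^{d/2}\ell\le nL+Cn^{-\delta}N^{1+2\gamma}\log^2N=o(D).$$
If the rows run out, accept the null hypothesis. Otherwise run the procedure, and reject when $\widehat w'\Gamma\widehat w\ge1/2$. This test runs in polynomial time.

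Under the null hypothesis, $\Gamma$ is independent of $\widehat w$. The statistic has conditional mean zero and variance at most $2\|\widehat w\|_2^4\le2u^2$. Thus the rejection probability tends to zero.

Under the alternative, replace the clique indicators of the $2D$ vertices by independent Bernoulli variables with mean $\pi$. Sampling $2D$ out of $N$ two-colored balls with and without replacement differs by $O(D/N)$ in total variation (Diaconis and Freedman, 1980). The replacement therefore changes probabilities by $o(1)$.

Let $S$ be the set of assets in the clique. With probability tending to one, $|S|\ge\pi D/2=1/u$. Given $S$, the rows are independent and have the law defined above. Unless the rows run out, the generated data therefore agree with an i.i.d. sample from (5).

The assumed risk bound is $o(\varepsilon)$. By Lemma 2, $\widehat w(S)\to1$ in probability. Since $\Gamma$ equals $+1$ off the diagonal of $S\times S$,
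$$\widehat w'\Gamma\widehat w\ge2\widehat w(S)^2-1-u\to1$$
in probability. The test succeeds, which contradicts (PC). $\square$

### A.3 Proof of Theorem 3

Condition on the covariates, on the event of Lemma 1. For group $i$ and a function $f$, put
$$e_i[f](z)=\sum_l\lambda_{il}\mathrm E[f(w'R-c)|X=X_{il}]-\mathrm E[f(w'R-c)|X=0].$$
Let $\theta=0$ in case (a) and $\theta=1$ in case (b).

**Lemma 3.** *For every $\delta>0$, uniformly in $i$ and in $z,z^*\in W\times[-1,1]$,*
$$|\nabla e_i[\phi_{h_0}](z)'(z^*-z)|\le C_\delta(n^\delta h^\beta h_0^{\theta-1}+n^{-1})\log n .$$

*Proof.* Put $f_1=\phi_1$, and $f_t=\phi_t-\phi_{2t}$ for $t=1/2,1/4,\dots,h_0$. Then $\phi_{h_0}=\sum_tf_t$, and the sum has $O(\log n)$ terms. For $t<1$ we have $f_t(y)=tf(y/t)$, where $f=\phi_1-\phi_2$ is smooth and vanishes outside $[-2,2]$. Thus, for all these $t$, including $t=1$,
$$\|f_t^{(k)}\|_\infty\le C_kt^{1-k}\quad(k\ge1),\qquad\int_{-2}^2|f_t'(y)|dy\le Ct.$$

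Each $\phi_t$ is an average of shifted positive parts. Hence (A3) and Taylor's formula give $|e_i[f_t]|\le Ch^\beta$. Under (A4), integration by parts gives $|e_i[f_t]|\le Ch^\beta\int_{-2}^2|f_t'|$. In both cases,
$$|e_i[f_t]|\le Ch^\beta t^\theta\quad\text{on }W\times[-1,1].$$

Let $G(y)=e_i[f_t]\{z+y(z^*-z)\}$ for $0\le y\le1$. The returns and the weights are bounded, so $|G^{(k)}|\le C_kt^{1-k}$. For $k\ge2$ and $0<\tau\le1$,
$$|G'(0)|\le C_k\{\tau^{-1}\|G\|_\infty+\tau^{k-1}\|G^{(k)}\|_\infty\}.$$
This follows by applying the equivalence of norms on polynomials of degree less than $k$ to the Taylor polynomial of $G(\tau\,\cdot)$. Take $\tau=tn^{-\delta}$ and $k\ge1+1/\delta$, and sum over $t$. $\square$

*Proof of Theorem 3.* The function
$$\widetilde M(z)=c+p^{-1}\mathrm E[\phi_{h_0}(w'R-c)|X=0]$$
is convex and differs from $M(z|0)$ by at most $h_0/p$. Let $z^*$ minimize $M(\cdot|0)$ on $W\times[-1,1]$.

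The penalty in (3) is 1-strongly convex for the norm $(\|w\|_1^2+c^2)^{1/2}$, and its range is at most $\log D+1/2$. The gradients $\nabla\widehat M_i$ are bounded by $C$ in the dual norm. For arbitrary linear losses, dual averaging with step size $\eta$ has regret at most the range divided by $\eta$, plus $\eta$ times the sum of the squared dual norms (Nesterov, 2009). Therefore
$$\frac1{n_h}\sum_i\nabla\widehat M_i(z_i)'(z_i-z^*)\le C\Big(\frac{\log D}{n_h}\Big)^{1/2}.$$

Given the covariates, $z_i$ is independent of the returns in group $i$. The conditional mean of $\nabla\widehat M_i(z_i)$ is thus $\nabla\widetilde M(z_i)+p^{-1}\nabla e_i[\phi_{h_0}](z_i)$. Take expectations, and use the convexity of $\widetilde M$, Lemma 3 and the inequality $m_p(w|0)\le M(w,c|0)$. This gives
$$\mathrm E[\mathcal E(\widehat w)]\le C\Big\{h_0+\Big(\frac{\log n}{nh^d}\Big)^{1/2}\Big\}+C_\delta(n^\delta h^\beta h_0^{\theta-1}+n^{-1})\log n .$$
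Substituting the bandwidths gives both exponents. The exponent in (b) is minimax because the two models in the proof of Theorem 1(c) satisfy (A4). $\square$

### A.4 Proof of Theorem 4

Write $\bar\rho=\rho(\bar s)<1/2$. Suppose that a polynomial time procedure has worst case excess CES $O(n^{-\bar\rho-\delta})$. We may take $\delta>0$ rational and as small as we wish. Define
$$\varepsilon=n^{-\bar\rho-\delta/2},\qquad r=\varepsilon^{-2/(2\beta_*+d)},\qquad h=(\varepsilon r^{2-\beta})^{1/\beta}=\varepsilon^{1/\bar s},$$
$$H=rh,\qquad J=\varepsilon r^{\beta_*-2},\qquad q=\frac\varepsilon{2J}.$$
Then $J=\varepsilon^{(d+4)/(2\beta_*+d)}$ is polynomially small, and
$$H^\beta=\varepsilon r^2\le J,\qquad qr^2\le1,\qquad\varepsilon q\le h^\beta,\tag{6}$$
$$nH^d(\varepsilon Jr^2)^2=nh^d\varepsilon^2=n^{-\delta/(2\bar\rho)}\le n^{-\delta}.\tag{7}$$
For small $\delta$, we also have $n^{-1/2}=o(\varepsilon)$ and $nh^d\ge n^{\bar\rho}$.

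Let $D=n^3$, and fix a set $S$ of $n$ assets. Put
$$a(x)=|x|^2/h^2,\qquad b(x)=1-\chi(x/h),$$
so that $0\le b\le\min(a,1)$.

One observation is built as follows. Let $X$ be uniform. Independently, let $B=1-p$ with probability $p$ and $B=-p$ otherwise, so that $\mathrm E[B]=0$. Call the observation *active* with probability $\chi(X/H)$. If it is inactive, put $V=0$. If it is active, put
$$V=-\varepsilon B+J(P_+-P_-),$$
where $P_\pm$ are conditionally independent Poisson variables with means $q\{a(X)\pm Bb(X)\}$. With independent standard normal variables $Z_1,\dots,Z_D$, define
$$R_j=\kappa[\varepsilon B+\sin\{Z_j+VI(j\in S)\}].\tag{8}$$

**Lemma 4.** *For small $\kappa$ and large $n$, model (8) satisfies (A1)–(A3) with $L=1$ and $u=1$.*

*Proof.* Only (A3) needs a proof. Fix $w$ and $c$. For real $\zeta$ and $v$, put
$$\psi(\zeta,v)=\mathrm E\Big(\kappa\varepsilon\zeta+\kappa\sum_jw_j\sin\{Z_j+vI(j\in S)\}-c\Big)_+ .$$
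This function is $\kappa$-Lipschitz in $v$ and $\kappa\varepsilon$-Lipschitz in $\zeta$. For $|\zeta|\le1$ and integer $k$, let
$$F_\zeta(k)=\psi(\zeta,-\varepsilon\zeta+Jk)-\psi(\zeta,0).$$
Then
$$|F_\zeta(0)|\le\kappa\varepsilon,\qquad|F_\zeta(k+1)-F_\zeta(k)|\le\kappa J,\qquad|F_\zeta(k)-F_0(k)|\le3\kappa\varepsilon .$$

Let $\Psi_\zeta(y_+,y_-)$ be the expectation of $F_\zeta$ at the difference of independent Poisson variables with means $y_+$ and $y_-$. Differentiating with respect to a Poisson mean replaces $F_\zeta$ by a first difference. Hence, up to any fixed order:

- derivatives of $\Psi_\zeta$ of positive order are bounded by $C\kappa J$;
- all derivatives of $\Psi_\zeta-\Psi_0$ are bounded by $C\kappa\varepsilon$.

For $0\le t\le y$, define $T(y,t)=\mathrm E\,\Psi_B(y+Bt,y-Bt)$. Up to a term not depending on $x$,
$$pM(w,c|x)=\chi(x/H)T\{qa(x),qb(x)\}=M_1(x)+M_2(x),$$
where
$$M_1=\chi(x/H)T(qa,0),\qquad M_2=\chi(x/H)\{T(qa,qb)-T(qa,0)\}.$$

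Consider $M_1$ on $|x|\le2H$. There $qa=qr^2|x/H|^2$, so
$$|T(qa,0)|\le\kappa(\varepsilon+2Jqa)\le C\kappa\varepsilon r^2.$$
When we differentiate $T(qa,0)$ with respect to $x/H$, each term contains a derivative of $T$ and at least one factor $qr^2$. Since $qr^2\le1$, each term is at most $C\kappa Jqr^2\le C\kappa\varepsilon r^2$. By (6),
$$|\partial^iM_1|\le C\kappa\varepsilon r^2H^{-i}=C\kappa H^{\beta-i}.$$

For $M_2$, we use $\mathrm E[B]=0$. Let $\partial_\pm$ denote differentiation in $y_\pm$. For every $k\ge0$,
$$\partial_y^k\partial_tT(y,0)=\mathrm E\big[B(\partial_++\partial_-)^k(\partial_+-\partial_-)(\Psi_B-\Psi_0)(y,y)\big]=O(\kappa\varepsilon).$$
Derivatives of $T$ of order at least two in $t$ are $O(\kappa J)$. Since $Jq=\varepsilon/2$, it follows that the function
$$(y,v)\mapsto T(y,qv)-T(y,0),\qquad0\le v\le1,\quad qv\le y,$$
and all its derivatives up to order $\lceil\beta\rceil$ are $O(\kappa\varepsilon q+\kappa Jq^2)=O(\kappa\varepsilon q)$.

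On $|x|\le2H$, the derivatives of order $i$ of $qa$, $b$ and $\chi(x/H)$ are $O(h^{-i})$. By (6),
$$|\partial^iM_2|\le C\kappa\varepsilon qh^{-i}\le C\kappa h^{\beta-i}.$$
Apply (4) to $M_1$ with $t=H$, and to $M_2$ with $t=h$. $\square$

**Lemma 5.** *In model (8), every portfolio satisfies*
$$1-w(S)\le C\{\mathcal E(w)+n^{-1/2}\}/\varepsilon,\qquad\|w\|_\infty\le C\{\mathcal E(w)+\varepsilon\}.$$

*Proof.* At $x=0$ we have $V=-\varepsilon B$. Recall that $\mathrm E\sin(Z_1+v)=e^{-1/2}\sin v$. Taking $\xi=p^{-1}I(B=1-p)$ in (1) gives
$$m_p(w|0)\ge\kappa[\varepsilon(1-p)-e^{-1/2}\sin\{\varepsilon(1-p)\}\,w(S)].\tag{9}$$

Let $w^*$ be uniform on $S$. Its loss differs from $\kappa\{\varepsilon B-e^{-1/2}\sin(\varepsilon B)\}$ by at most $\kappa n^{-1/2}$ in mean absolute value. The latter variable is increasing in $B$, so its expected shortfall is its value at $B=1-p$. By (1), $m_p(w^*|0)$ is at most the right side of (9) with $w(S)=1$, plus $\kappa p^{-1}n^{-1/2}$. This proves the first inequality. It also shows that $\min_vm_p(v|0)\le C\varepsilon$.

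Next take $\xi=1+c_p\sin Z_j$ in (1), where $c_p=\min(1,p^{-1}-1)$. At $x=0$, the loss differs from $\kappa\sum_kw_k\sin Z_k$ by at most $2\kappa\varepsilon$. Therefore
$$m_p(w|0)\ge\kappa\{c_pw_j\mathrm E[\sin^2Z_j]-2\varepsilon\}.$$
This proves the second inequality. $\square$

We now simulate model (8) from an instance of (BPC) with
$$N=\lceil nH^d\rceil,\qquad k_1=\lfloor N^{1/2}n^{-\delta/4}\rfloor,\qquad D=n^3,\qquad k_2=n .$$
These parameters are admissible for small $\delta$, since $n^{\bar\rho}\le N\le n$.

Draw $X_t$, $B_t$ and the activity indicators for $t=1,\dots,n$. Define an $n\times N$ matrix $Q$ whose inactive rows are zero, and whose active rows have entries
$$Q_{ti}=-\frac{\varepsilon B_t}{k_1}+J(P_{ti}^+-P_{ti}^-).$$
Here $P_{ti}^\pm$ are conditionally independent Poisson variables with means $q\{a(X_t)\pm B_tb(X_t)\}/k_1$. For every fixed set $E\subset\{1,\dots,N\}$ of size $k_1$, the triples
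$$\Big(X_t,\ B_t,\ \sum_{i\in E}Q_{ti}\Big),\qquad t=1,\dots,n,\tag{10}$$
are i.i.d. copies of $(X,B,V)$. Thus we can produce the required shifts without knowing $E$.

**Lemma 6.** *The operator norm of $Q$ is $O_p(n^{-\eta})$ for some $\eta>0$.*

*Proof.* Condition on $X_t$, $B_t$ and the activity indicators. There are $O_p(N)$ active rows, and $O_p(nh^d)$ indices with $|X_t|<2h$.

An entry in an active row has mean $-\varepsilon B_t\chi(X_t/h)/k_1$. By (7), the Frobenius norm of the mean matrix is
$$O_p\{\varepsilon(nh^dN)^{1/2}/k_1\}=O_p(n^{-\delta/4}).$$
The variance of such an entry is $\varepsilon Ja(X_t)/k_1\le4\varepsilon Jr^2/k_1$. By (7) again, the largest row or column sum of the variances is
$$v=O_p(\varepsilon Jr^2N/k_1)=O_p(n^{-\delta/4}).$$

A matrix $\widetilde Q$ with independent centered entries and dimensions at most $n$ satisfies
$$\mathrm E\|\widetilde Q\|\le C(v\log n)^{1/2}+C\big(\mathrm E\max_{t,i}\widetilde Q_{ti}^2\big)^{1/2}\log n;$$
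see Tropp (2016). Our Poisson means are bounded by (6), so the last term is $O(J\log^2n)$. Since $J$ is polynomially small, the lemma follows. $\square$

*Proof of Theorem 4.* We first convert the sign matrix to a Gaussian matrix. Let $\mu=1/\log n$, and let $\varphi_0$ and $\varphi_1$ be the densities of $N(0,1)$ and $N(\sqrt2\mu,1)$. Replace each $+1$ by a draw from $\varphi_1$. Replace each $-1$ by a draw from the density proportional to $(2\varphi_0-\varphi_1)_+$, which can be sampled by rejection from $\varphi_0$.

We have $\int(\varphi_1-2\varphi_0)_+\le\exp(-\log^2n/C)$. Hence a uniform sign is mapped to $N(0,1)$ up to a total variation error of this order. The total error over all entries is $o(1)$, and we ignore it below.

Add and subtract an independent standard Gaussian matrix, and divide by $\sqrt2$. This gives two $N\times D$ matrices $G^{(1)}$ and $G^{(2)}$ with independent standard Gaussian noise. Their means are zero under the null hypothesis. Under the alternative, given the planted sets $E$ and $S$, both have mean $\mu1_E1_S'$.

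Draw $Q$ independently. If $\|Q\|>\mu$, accept the null hypothesis. By Lemma 6, this event has probability $o(1)$. Otherwise, with a fresh standard Gaussian $n\times D$ matrix $G^{(0)}$, form
$$G=\mu^{-1}QG^{(1)}+(I_n-\mu^{-2}QQ')^{1/2}G^{(0)},\qquad R_{tj}=\kappa(\varepsilon B_t+\sin G_{tj}).$$
Run the procedure on $(X_t,R_t)_{t\le n}$ with $u=1$. Reject if
$$\|\widehat w\|_\infty\le\varepsilon^{1/2}\quad\text{and}\quad\max_{i\le N}(G^{(2)}\widehat w)_i\ge\mu/2 .$$
This test runs in polynomial time.

Under the null hypothesis, $G^{(2)}$ is centered and independent of $\widehat w$. Since $\|\widehat w\|_2^2\le\|\widehat w\|_\infty$, the rejection probability is at most $N\exp\{-\mu^2/(8\varepsilon^{1/2})\}\to0$.

Under the alternative, condition on $E$ and $S$. Given also $Q$ and the variables used to construct it, with $\|Q\|\le\mu$, the matrix $G$ has mean $(Q1_E)1_S'$ and independent standard Gaussian noise. By (10), the generated data are within $o(1)$ in total variation of an i.i.d. sample from (8).

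By Lemma 4, the assumed risk bound applies, so $\mathcal E(\widehat w)=o_p(\varepsilon)$. Lemma 5 then gives $\widehat w(S)\to1$ in probability and $\|\widehat w\|_\infty=O_p(\varepsilon)$. The noise in $G^{(2)}$ is independent of $\widehat w$. Hence, for a fixed $i\in E$,
$$(G^{(2)}\widehat w)_i=\mu\widehat w(S)+O_p(\varepsilon^{1/2})=\mu\{1+o_p(1)\}.$$
The test rejects with probability tending to one, which contradicts (BPC). $\square$
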